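# The Injectivity Threshold for Perturbed Gradients of Convex Functions

Claude

*Autonomous unpublished manuscript*

Let $f$ be a $C^2$-smooth convex function with bounded Hessian on a convex open set $D\subseteq\mathbb R^n$, $n\ge2$, and let $A$ be a linear transformation. For every $A$ and $D$ we find the critical size of the Hessian below which $\nabla f+A$ is injective whenever it is a local diffeomorphism. Arbitrarily little above this size we construct local diffeomorphisms $\nabla f+A$ which take one value infinitely often. For $D\ne\mathbb R^n$ the threshold is determined by the directions tangent to $D$. For $D=\mathbb R^n$ it is determined by the planes on which $A$ is symmetric and, if $A$ is invertible, by the second eigenvalue of a Hermitian pencil. For the rotation-type perturbations of Pintea and Trif the threshold equals $2$ for every angle, except on the whole of $\mathbb R^2$, where it is infinite.

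*Keywords:* Perturbed gradient, global injectivity, valence, saddle function, numerical range

*2020 Mathematics Subject Classification:* 26B10, 26B25, 47H05, 47A12

## 1. Introduction

Let $D\subseteq\mathbb R^n$, $n\ge2$, be a nonempty convex open set, and let $f:D\to\mathbb R$ be a $C^2$-smooth convex function with Hessian matrix $H_f$. Put
$$\sigma_f:=\sup_{x\in D}\|H_f(x)\|.$$
Given a real $n\times n$ matrix $A$, the operator $T=\nabla f+A$ is a *local diffeomorphism* if $H_f(x)+A$ is invertible for all $x\in D$. We call
$$\tau(A,D):=\inf\{\sigma_f\mid \nabla f+A \text{ is a noninjective local diffeomorphism on } D\}$$
the *injectivity threshold* of $A$ on $D$, where $\inf\emptyset=\infty$.

Kassay and Pintea [8] proved global injectivity for h-monotone local diffeomorphisms. Continuing [13], Pintea and Trif [15, Proposition 3.1 and Theorem 3.2] applied this to $\nabla f+A$, for suitable $A$ and small $\sigma_f$. Their results are lower estimates for $\tau(A,D)$ which do not depend on $D$. More recent work of Pintea [14] treats gradients on regions where the Hessian is positive definite.

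Other injectivity criteria do depend on the domain. Gale and Nikaidô [5] deal with rectangles. Iwaniec, Kovalev and Onninen [7, 10] found differential inclusions which force quasiregular maps to be injective on the whole space, but not on a half-space. Fernandes, Gutierrez and Rabanal [4] proved that a differentiable map of $\mathbb R^2$ is injective if the eigenvalues of its differentials avoid an interval $[0,\varepsilon)$. Their theorem covers the planar local diffeomorphisms of nonzero constant curl, so it gives $\tau(A,\mathbb R^2)=\infty$ for nonsymmetric $A$. It does not extend to arbitrary dimension (see [1]).

The aim of this paper is to compute $\tau(A,D)$ for all $A$, $D$ and $n\ge2$. This requires new injectivity criteria as well as examples. The examples also show that, beyond the threshold, there is no bound on the number of preimages.

### 1.1. Background and notation

For $\sigma>0$ consider the quadratic form
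$$Q_\sigma(u):=-\sigma\langle Au,u\rangle-\|Au\|^2=\frac{\sigma^2}4\|u\|^2-\Big\|\Big(A+\frac\sigma2I\Big)u\Big\|^2.\tag{1}$$
For $u\ne0$ put
$$\rho_A(u):=\frac{\|Au\|^2}{-\langle Au,u\rangle}\quad\text{if }\langle Au,u\rangle<0,\qquad \rho_A(u):=\infty\quad\text{otherwise}.$$
Thus $Q_\sigma(u)>0$ if and only if $\rho_A(u)<\sigma$.

A subspace $V$ is *$A$-symmetric* if $\langle Au,v\rangle=\langle u,Av\rangle$ for all $u,v\in V$. A *plane* is a two-dimensional linear subspace. A hyperplane is *tangent* to $D$ if it is the only supporting hyperplane of $\overline D$ at some boundary point. A nonzero vector is *tangent* to $D$ if it is parallel to a tangent hyperplane.

The eigenvalues of a Hermitian matrix are denoted by $\lambda_1\le\lambda_2\le\cdots$, and $J:=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. If $A$ is invertible, we write $A^{-1}=S+K$ with $S$ symmetric and $K$ skew-symmetric.

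**Remark 1.1.** If $\sigma_f\le\sigma$, then $\nabla f-\frac\sigma2I$ is $\frac\sigma2$-Lipschitz. By (1), $T$ is then an injective local diffeomorphism whenever $Q_\sigma$ is negative definite. This is the familiar cocoercivity argument (compare [2]). For invertible $A$ it works as long as $\sigma_f<\inf_{u\neq0}\rho_A(u)$. This infimum is $-1/\lambda_1(S)$ if $\lambda_1(S)<0$, and is infinite otherwise.

We shall use three classical results.

**Theorem 1.2.**

1. (Hadamard [6]) *A $C^1$ map $\mathbb R^n\to\mathbb R^n$ whose differentials have uniformly bounded inverses is a diffeomorphism.*
2. (Kirszbraun [9]) *A Lipschitz map from a subset of $\mathbb R^n$ into $\mathbb R^n$ extends to $\mathbb R^n$ with the same constant.*
3. ([16, Theorem 18.8]) *$\overline D$ is the intersection of its supporting half-spaces bounded by tangent hyperplanes.*

### 1.2. Contents of the paper

**Theorem 1.3.** *If $D\ne\mathbb R^n$, then for every $A$*
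$$\tau(A,D)=\inf\{\rho_A(u)\mid u\text{ is tangent to }D\}.\tag{2}$$
*A local diffeomorphism $\nabla f+A$ is also injective when $\sigma_f=\tau(A,D)<\infty$.*

**Theorem 1.4.** *For every $A$,*
$$\tau(A,\mathbb R^n)=\inf\Big\{\sup_{u\in V\setminus\{0\}}\rho_A(u)\ \Big|\ V\text{ is an }A\text{-symmetric plane}\Big\}.\tag{3}$$
*If $A$ is invertible and*
$$\kappa_A:=\sup_{\mu\in\mathbb R}\lambda_2(S+i\mu K),$$
*then $\tau(A,\mathbb R^n)=-1/\kappa_A$ when $\kappa_A<0$, and $\tau(A,\mathbb R^n)=\infty$ otherwise.*

**Theorem 1.5.** *If $\tau(A,D)<\sigma<\infty$, then there is a strongly convex $f\in C^\infty(D)$ with $\sigma_f<\sigma$ such that $\nabla f+A$ is a local diffeomorphism which takes some value infinitely many times.*

**Example 1.6.** Every direction is tangent to a ball, so the bound of Remark 1.1 is optimal on balls. On other sets the threshold can be larger. For $A=\operatorname{diag}\{-1,1\}$ it is $1$ on the square $\max\{|x|,|y|\}<1$, and infinite on the square $|x|+|y|<1$.

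**Remark 1.7.** On $\mathbb R^n$, local diffeomorphisms with $\sigma_f=\tau(A,\mathbb R^n)<\infty$ are injective if $Q_{\sigma_f}$ has at most one positive eigenvalue (Proposition 2.1). We do not decide the other equality cases, and we make no claim about unbounded Hessians.

### 1.3. A saddle function with bounded Hessian

By a theorem of Efimov [3], a gradient map of $\mathbb R^2$ is injective if its Jacobian is bounded above by a negative constant. The function $e^x\cos y$ shows that a negative Jacobian alone is not enough (see [1]). Its Hessian is unbounded, however, and we need the following replacement.

**Theorem 1.8.** *The function*
$$v(x,y)=\sqrt{1+x^2}\;e^{2\arctan x}\cos\Big(\operatorname{arsinh}\frac y{\sqrt{1+x^2}}\Big)$$
*has bounded Hessian on $\mathbb R^2$, and $\det H_v<0$ everywhere. Moreover, $\nabla v(0,\sinh 2\pi j)=(2,0)$ for all $j\in\mathbb Z$.*

**Proof.** Write $v=rE\psi(s)$, where $r=\sqrt{1+x^2}$, $E=e^{2\arctan x}$, $s=y/r$ and $\psi=\cos\circ\operatorname{arsinh}$. Then
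$$v_x=\frac Er\big[x(\psi-s\psi')+2\psi\big],\qquad v_y=E\psi',$$
which gives the last assertion. The derivative of $s$ along $X=(1,sx/r)$ is zero. Differentiating once more, we find that the Hessian form has, in the basis $(X,e_2)$, the matrix
$$E\begin{pmatrix}(5\psi-s\psi')/r^3&2\psi'/r^2\\2\psi'/r^2&\psi''/r\end{pmatrix}.$$
With $s=\sinh t$ and $h=\tanh t$ we have
$$\psi=\cos t,\qquad\psi'=-\frac{\sin t}{\cosh t},\qquad\psi''=\frac{h\sin t-\cos t}{\cosh^2t}.$$
Hence $E$, $\psi$, $(1+|s|)\psi'$ and $(1+s^2)\psi''$ are bounded. Since $e_1=X-(sx/r)e_2$, so is $H_v$. Finally,
$$\frac{r^4\cosh^2t}{E^2}\det H_v=-5\cos^2t+4h\sin t\cos t+(h^2-4)\sin^2t\le-3\cos^2t-\sin^2t<0.\qquad\square$$

## 2. The proofs

Let $\tau^*=\tau^*(A,D)$ denote the right-hand side of (2) or (3), as appropriate. The proofs of Theorems 1.3 and 1.4 below establish $\tau\ge\tau^*$. The opposite inequality follows from the proof of Theorem 1.5, which is carried out for every $\sigma>\tau^*$.

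We use the following consequence of the implicit function theorem.

**(P)** Let $T_\varepsilon(x)$ be $C^1$ in $(\varepsilon,x)$, let $T_0$ be a local diffeomorphism, and let $T_0(a)=T_0(b)=c$ with $a\ne b$. For small $|\varepsilon|$, the map $T_\varepsilon$ takes the value $c$ at points $a_\varepsilon\to a$ and $b_\varepsilon\to b$. In particular, it is not injective.

**Proposition 2.1.** *Let $0<\sigma<\infty$ and $\sigma_f\le\sigma$. Assume that $Q_\sigma$ has at most one positive eigenvalue, and that $Q_\sigma(u)\le0$ for every $u$ tangent to $D$. If $T=\nabla f+A$ is a local diffeomorphism, then it is injective.*

**Proof.** Suppose that $T(a)=T(b)$ with $a\ne b$. We may take this value to be $0$. Divide $T$ by $\sigma/2$, and use the singular value decomposition of $I+\frac2\sigma A$ to choose orthonormal coordinates in the source and in the target. By (1) and Remark 1.1 we obtain
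$$T(x)=\Sigma x+F(x),\qquad\Sigma=\operatorname{diag}\{s_1,\dots,s_n\},\quad s_1\ge0,\quad s_2,\dots,s_n\ge1,$$
where $F$ is $1$-Lipschitz. The form $Q_\sigma$ is a positive multiple of $Q(u)=\|u\|^2-\|\Sigma u\|^2$. Extend $F$ to a $1$-Lipschitz map of $\mathbb R^n$.

If $s_1\ge1$, then $T+\varepsilon\Sigma$ is injective for $\varepsilon>0$, contrary to (P). So let $s_1<1$. Write $x=(t,z)\in\mathbb R\times\mathbb R^{n-1}$ and $\Sigma'=\operatorname{diag}\{s_2,\dots,s_n\}$. Then $T=(T^1,\Sigma'G)$, where $G(t,z)=z+\Phi(t,z)$ and $\Phi$ is $1$-Lipschitz. For small $\varepsilon>0$ put
$$T_\varepsilon:=\big(T^1,\Sigma'(G+\varepsilon z)\big).$$
By the contraction principle, $G(t,z)+\varepsilon z=0$ has exactly one solution $z=z_\varepsilon(t)$, which is continuous in $t\in\mathbb R$. The zeros of $T_\varepsilon$ therefore correspond to those of $\varphi(t):=T^1(t,z_\varepsilon(t))$.

Let $a_\varepsilon,b_\varepsilon$ be the zeros given by (P). Their first coordinates are distinct, say $\alpha<\beta$. Let $Z_\varepsilon$ be the set of zeros of $T_\varepsilon$ with $\alpha\le t\le\beta$. We claim that all the sets $Z_\varepsilon$ lie in one compact subset of $D$.

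The difference $h=(h_1,\zeta)$ of two distinct zeros satisfies
$$s_1^2h_1^2+(1+\varepsilon)^2\|\Sigma'\zeta\|^2\le\|h\|^2.$$
Hence $Q(h)>0$; for $\zeta=0$ this follows from $s_1<1$. So for every $x\in Z_\varepsilon\setminus\{a_\varepsilon,b_\varepsilon\}$, both $x-a_\varepsilon$ and $b_\varepsilon-x$ belong to the convex cone $\{Q>0,\ h_1>0\}$. This cone contains no tangent vector. If $\nu$ is normal to a tangent hyperplane, then $\langle\nu,\cdot\rangle$ has constant sign on the cone, and $\langle\nu,x\rangle$ lies between $\langle\nu,a_\varepsilon\rangle$ and $\langle\nu,b_\varepsilon\rangle$. By Theorem 1.2(3), if $D$ contains the open balls of radius $d$ about $a_\varepsilon$ and $b_\varepsilon$, then it contains the one about $x$.

It remains to bound $Z_\varepsilon$. Since $T$ is open, there are $c>0$ and a bounded neighbourhood $U$ of $a$ such that $G(U)$ contains the closed ball of radius $c$ about $0$. Let $(t,z)\in Z_\varepsilon$ with $z\ne0$, put $e=z/\|z\|$, and choose $(t',z')\in U$ with $G(t',z')=ce$. Then
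$$\Phi(t,z)-\Phi(t',z')=-(\varepsilon\|z\|+c)e-(z-z').$$
Squaring the Lipschitz inequality for $\Phi$ gives $2(\varepsilon\|z\|+c)\langle e,z-z'\rangle\le(t-t')^2$. Thus $\|z\|\le\|z'\|+(t-t')^2/(2c)$, and the claim follows.

For small $\varepsilon$, therefore, $\det dT_\varepsilon$ has on $Z_\varepsilon$ the constant nonzero sign of $\det dT$. Near each of its zeros in $[\alpha,\beta]$ the function $\varphi$ is $C^1$, and
$$\varphi'=\frac{\det dT_\varepsilon}{\det\Sigma'\cdot\det\big((1+\varepsilon)I+\partial_z\Phi\big)}.$$
The denominator is positive. So these zeros are finitely many, and $\varphi'$ has the same nonzero sign at all of them. This is impossible at two consecutive zeros, whereas $\varphi(\alpha)=\varphi(\beta)=0$. $\square$

**Proof of Theorem 1.3.** Let $T$ be a local diffeomorphism with finite $\sigma_f\le\tau^*$. If $\sigma_f=0$, then $T$ is affine, hence injective. Otherwise $Q_{\sigma_f}\le0$ on all tangent vectors. There is at least one tangent hyperplane, so $Q_{\sigma_f}$ has at most one positive eigenvalue. Proposition 2.1 applies. $\square$

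On $\mathbb R^n$ we must also allow two positive eigenvalues. We shall move the Jacobian away from zero by a small perturbation, a device used for planar maps in [7, Section 4]. The next lemma provides the perturbation. Normal forms such as (4) are familiar from the theory of invariant cones in Lie algebras [17]; we give a direct proof.

**Lemma 2.2.** *Let $C$ be a real $n\times n$ matrix whose symmetric part is invertible and has at least two negative eigenvalues. Assume that $\langle C\xi,\xi\rangle$ takes a positive value on every $C$-symmetric plane.*

1. *There is an invertible real matrix $L$ such that*
$$L^TCL=\operatorname{diag}\{-I_2+kJ,\ I_{n-2}+\Omega\},\qquad\Omega^T=-\Omega,\quad\|\Omega\|<k.\tag{4}$$
2. *There is a smooth family $C_\varepsilon$, with $C_0=C$, having the following property. For each small $\varepsilon\ne0$, the number $|\det(I+C_\varepsilon P)|$ is bounded away from zero as $P$ runs over the symmetric positive semidefinite matrices with $\varepsilon\det(I+CP)>0$.*

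For $n=2$ the second block is absent and we put $\|\Omega\|=0$.

**Proof.** 1. Let $s$ and $\omega$ be the symmetric and skew-symmetric parts of the form $\langle C\cdot,\cdot\rangle$. Every three-dimensional subspace contains a plane on which $\omega$ vanishes, so $s$ has exactly two negative eigenvalues.

The planes on which $s$ is negative semidefinite form a compact set, and $\omega$ vanishes on none of them. On this set consider
$$\frac{s(e_1,e_1)s(e_2,e_2)-s(e_1,e_2)^2}{\omega(e_1,e_2)^2},$$
which does not depend on the basis $e_1,e_2$ of the plane. It attains a positive maximum at a plane $V$ on which $s$ is negative definite, hence at an interior point of the set.

Choose the basis of $V$ so that $s(e_i,e_j)=-\delta_{ij}$ and $k:=\omega(e_1,e_2)>0$. Let $\zeta$ be $s$-orthogonal to $V$. Replacing $e_1$ by $e_1+t\zeta$ changes the numerator by $O(t^2)$, so maximality gives $\omega(\zeta,e_2)=0$. Likewise $\omega(e_1,\zeta)=0$. Adding an $s$-orthonormal basis of the $s$-orthogonal complement of $V$, we obtain the block form (4).

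Suppose that $\|\Omega\zeta_1\|\ge k$ for a unit vector $\zeta_1$, and put $\zeta_2=-k\Omega\zeta_1/\|\Omega\zeta_1\|^2$. In the new coordinates, $\omega$ vanishes and $s$ is negative semidefinite on the plane spanned by $e_1+\zeta_1$ and $e_2+\zeta_2$. This contradicts the hypothesis.

2\. Replacing $C$ by $L^TCL$ and $P$ by $L^{-1}P(L^{-1})^T$ does not change $\det(I+CP)$. So we may assume that $C=\operatorname{diag}\{C_1,C_2\}$ is the matrix in (4). Put $l=\|\Omega\|$ and
$$E_\varepsilon:=C_1^{-1}+\varepsilon(lI-J)=-\frac{I+kJ}{1+k^2}+\varepsilon(lI-J),\qquad C_\varepsilon:=\operatorname{diag}\{E_\varepsilon^{-1},C_2\}.$$
Split $P$ into blocks accordingly. All eigenvalues of $I+P_{22}^{1/2}C_2P_{22}^{1/2}$ have real part at least $1$, so $\det(I+C_2P_{22})\ge1$. Define
$$Y:=-(I+C_2P_{22})^{-1}C_2P_{21},\qquad R:=P_{11}+P_{12}Y,\qquad Z:=P_{21}+P_{22}Y.$$
The Schur formula gives
$$\det(I+C_\varepsilon P)=\det(I+C_2P_{22})\,\frac{\det(E_\varepsilon+R)}{\det E_\varepsilon}.\tag{5}$$
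We have $Y=-C_2Z$. The matrix $P_0:=\binom IY^TP\binom IY=R+Y^TZ$ is symmetric positive semidefinite, and
$$R=P_0+Z^TZ-Z^T\Omega Z.$$
Put $\alpha=\frac12\operatorname{tr}R$ and $\beta=\frac12(R_{21}-R_{12})$. If $Z_1,Z_2$ are the columns of $Z$, then
$$|\beta|=|\langle\Omega Z_1,Z_2\rangle|\le\tfrac l2\big(\|Z_1\|^2+\|Z_2\|^2\big)\le l\alpha.$$
From the identity $\det(xI+yJ+R)=x^2+y^2+2\alpha x+2\beta y+\det R$ we get
$$\det(E_\varepsilon+R)-\det(E_0+R)=\varepsilon\big[2c+2(l\alpha-\beta)+\varepsilon(1+l^2)\big],\qquad c:=\frac{k-l}{1+k^2}>0.$$
For $|\varepsilon|\le c/(1+l^2)$ the bracket is at least $c$. If $\varepsilon\det(I+CP)>0$, then $\det(E_0+R)$ has the sign of $\varepsilon$, by (5). Hence $|\det(I+C_\varepsilon P)|\ge c|\varepsilon|/\det E_\varepsilon$. $\square$

**Proof of Theorem 1.4.** Let $T$ be a local diffeomorphism on $\mathbb R^n$ with $\sigma_f<\tau^*$. No vector is tangent to $\mathbb R^n$. In view of Proposition 2.1, we may therefore assume that $Q_\sigma$ has at least two positive eigenvalues for every $\sigma\in(\sigma_f,\tau^*)$.

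*Step 1: $A$ is invertible.* Choose such a $\sigma$ for which $C:=A^{-1}+\sigma^{-1}I$ has invertible symmetric part. The $C$-symmetric planes are the images under $A$ of the $A$-symmetric planes, and
$$\langle CAu,Au\rangle=-Q_\sigma(u)/\sigma.$$
Every $A$-symmetric plane contains a vector $u$ with $\rho_A(u)>\sigma$, and then $Q_\sigma(u)<0$ because $Au\ne0$. So Lemma 2.2 applies. Put
$$T_\varepsilon(x):=x-\sigma^{-1}\nabla f(x)+C_\varepsilon\nabla f(x),$$
so that $T_0=A^{-1}T$. With the positive semidefinite matrix $P=H_f(I-\sigma^{-1}H_f)^{-1}$ we have
$$dT_\varepsilon=(I+C_\varepsilon P)(I-\sigma^{-1}H_f).$$
The last factor has determinant at least $(1-\sigma_f/\sigma)^n$. Take $\varepsilon$ small and of the same sign as $\det dT_0$. Then $dT_\varepsilon$ is bounded and its determinant is bounded away from zero. By Hadamard's theorem $T_\varepsilon$ is injective, and by (P) so is $T$.

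*Step 2: $A$ is singular.* Fix $\sigma\in(\sigma_f,\tau^*)$. We first show that $\ker A\subseteq\ker A^T$. Otherwise there is $w\in\ker A$ for which $\ell:=\langle A\cdot,w\rangle$ is not zero. The planes on which $Q_\sigma$ is positive definite form a nonempty open set, so one of them has a basis with $\ell(u_1)=0$ and $\ell(u_2)=1$. Put $u_1'=u_1+tw$ and $u_2'=u_2-t'w$. Then
$$\langle Au_1',u_2'\rangle=\langle Au_1,u_2\rangle,\qquad\langle Au_2',u_1'\rangle=\langle Au_2,u_1\rangle+t.$$
Choose $t$ to make these equal. In the matrix of $Q_\sigma$ with respect to $u_1',u_2'$, the diagonal entries are $Q_\sigma(u_1)>0$ and $Q_\sigma(u_2)+\sigma t'$. The other entries do not depend on $t'$. For large $t'$ we obtain an $A$-symmetric plane on which $Q_\sigma$ is positive definite, contrary to $\sigma<\tau^*$.

Thus $A=A_0\oplus0$ with $A_0$ invertible, in orthogonal coordinates $(y,z)\in(\ker A)^\perp\times\ker A$. The first factor has dimension at least two, since $Q_\sigma$ has two positive eigenvalues. We have $T=(\nabla_yf+A_0y,\nabla_zf)$. The block $f_{zz}$ of $H_f$ is positive definite, since a null vector of this block would lie in the kernels of both $H_f$ and $A$.

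Suppose that $T(a)=T(b)$ with $a=(y_a,z_a)\ne b=(y_b,z_b)$. After subtracting a linear function from $f$, this value is $0$. Then $f(y_a,\cdot)$ is strictly convex and has a critical point, so it is coercive. The inequality
$$f(y,z)\ge2f(y_a,z/2)-f(2y_a-y,0)$$
shows that every $f(y,\cdot)$ is coercive. Its unique minimizer is a $C^1$ function of $y$. Hence $g(y):=\min_zf(y,z)$ is $C^2$, with $H_g=f_{yy}-f_{yz}f_{zz}^{-1}f_{zy}$. So $g$ is convex, $\sigma_g\le\sigma_f$, and
$$\det(H_g+A_0)=\det dT/\det f_{zz}\ne0.$$
The value of $\tau^*$ for $A_0$ is at least that for $A$. By the invertible case, $\nabla g+A_0$ is injective. But it vanishes at $y_a$ and $y_b$, which are distinct because the minimizers are unique. This is a contradiction.

*Step 3: the spectral formula.* Let $A$ be invertible. Let $\kappa$ be the infimum, over the $A^{-1}$-symmetric planes $V$, of $\max\{\langle S\xi,\xi\rangle\mid\xi\in V,\ \|\xi\|=1\}$. Substituting $\xi=Au$ shows that $\tau^*=-1/\kappa$ if $\kappa<0$, and $\tau^*=\infty$ otherwise. We must prove that $\kappa=\kappa_A$.

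The Hermitian form of $iK$ vanishes on the complexification of each such plane. The Courant–Fischer theorem gives $\kappa_A\le\kappa$.

Conversely, let $c<\kappa$ be a number which is not an eigenvalue of $S$. If $\lambda_2(S)>c$, then $\kappa_A>c$. Otherwise Lemma 2.2 applies to $A^{-1}-cI$. By (4), the matrix $S-cI+iK/k$ is congruent to $\operatorname{diag}\{-I+iJ,\ I+i\Omega/k\}$, which has just one negative eigenvalue. Hence $\lambda_2(S+iK/k)\ge c$. Letting $c$ increase to $\kappa$ gives $\kappa_A\ge\kappa$. $\square$

The examples rest on Theorem 1.8 and two further lemmas. The first uses Krein's smallest positive extension [11].

**Lemma 2.3.** *Let $Q_\sigma$ be positive definite on a nonzero $A$-symmetric subspace $V$, and let $V'$ be a subspace of $V^\perp$. There is a symmetric matrix $H$ with eigenvalues in $(0,\sigma)$ such that $\ker(H+A)=V$ and the compression of $H+A$ to $V'$ is invertible.*

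**Proof.** Let the columns of $U$ form a basis of $V$. The matrix $\Gamma=-U^TAU$ is symmetric. Since $\sigma\Gamma-(AU)^TAU$ is positive definite, so is $\Gamma$. Put $H_0=AU\Gamma^{-1}(AU)^T$. This matrix is positive semidefinite and satisfies $H_0U=-AU$, so it is positive definite on $V$. Its nonzero eigenvalues are those of $\Gamma^{-1}(AU)^TAU$, hence less than $\sigma$.

Let $\Pi$ be the orthogonal projection onto $V^\perp$. For small $t>0$, the matrix $H=H_0+t\Pi$ has its eigenvalues in $(0,\sigma)$, and $H+A$ vanishes on $V$. For all but finitely many $t$, the compressions of $H+A$ to $V^\perp$ and to $V'$ are invertible. $\square$

**Lemma 2.4.** *Let $N\ne0$ be a real $2\times2$ matrix whose first column is zero, let $\varepsilon>0$, and let $\mathbb H=\{(x,y)\mid y>0\}$. There are $w\in C^\infty(\mathbb H)$, $z^*\in\mathbb H$ and $\lambda>1$ such that*
$$\|H_w\|<\varepsilon\quad\text{and}\quad\det(N+H_w)<0\quad\text{on }\mathbb H,$$
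*while $N+\nabla w$ vanishes at $\lambda^jz^*$ for every $j\in\mathbb Z$.*

**Proof.** Let $c\ne0$ and let $L$ be a shear $(x,y)\mapsto(x+ty,y)$. Replacing $w$ by $c\,w\circ L$ shows that the lemma for $N$ (and all $\varepsilon$) is equivalent to the lemma for $cL^TNL$. So we may assume that $\varepsilon<1$ and that $N$ is one of
$$N_1=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad N_2=\begin{pmatrix}0&0\\0&1\end{pmatrix}.$$
Let $\mathcal U$ be the open set of symmetric matrices $M$ with $\|M\|<\varepsilon$ and $\det(N+M)<0$. We first find $W\in C^\infty(\mathbb R^2)$ and $M_0\in\mathcal U$ with the following properties, where $G=N+\nabla W$.

(a) $H_W(z)\in\mathcal U$ for all $z\in\overline{\mathbb H}$.

(b) For $z\in\overline{\mathbb H}$ outside a bounded set, the segments $[M_0,H_W(z)]$ lie in one compact subset of $\mathcal U$.

(c) There are distinct $z_\pm\in\partial\mathbb H$ such that $G(z_+)=G(z_-)$, the vectors $\partial_xG(z_\pm)$ are linearly independent, and $[M_0,H_W(z_+)]\subset\mathcal U$.

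*The case $N=N_1$.* Choose an odd $g\in C_c^\infty(\mathbb R)$ with $-1\le g\le0$ on $[0,\infty)$, such that $g=0$ near $0$ and $g=-1$ near $1$. Then $g'$ vanishes wherever $g$ does. Put $\eta=\varepsilon/2$. Since $g^2$ has a positive lower bound on the compact set $\{g'\le-1/2\}$, we can fix $\mu>0$ with
$$g'+\eta g^2/\mu\ge-1/2\quad\text{on }\mathbb R.$$
Let $\gamma''=g$, so that $\gamma'$ is even. For small $\delta>0$ put
$$W=\eta\gamma(x)+\delta\big(xy-\mu g(x)e^{-y/\mu}\big),\qquad M_0=\begin{pmatrix}0&\delta\\\delta&0\end{pmatrix}.$$
Let $M=M_0+\theta(H_W-M_0)$ with $0\le\theta\le1$. Uniformly on $\overline{\mathbb H}$ we have $\|M\|\le\eta+O(\delta)$ and
$$\det(N+M)=-\delta\Big[1+e^{-y/\mu}\big(\theta g'+\theta^2\eta g^2/\mu\big)\Big]+O(\delta^2).$$
The bracket is at least $1/2$ for $\theta=1$. It is at least $1/2$ for every $\theta$ wherever $e^{-y/\mu}|g'|\le1/2$, which is the case at $(1,0)$ and outside a bounded set.

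Near $x=\pm1$ we have $G(x,0)=(\eta\gamma'(x),\delta(x\mp1))$. At $z_\pm=(\pm1,0)$ these values agree, and $\partial_xG(z_\pm)=(\mp\eta,\delta)$. Thus (a)–(c) hold for small $\delta$.

*The case $N=N_2$.* Choose an even $\gamma\in C^\infty(\mathbb R)$ with $\gamma''=-1$ for $|x|\notin[1,2]$ and $\gamma'(3)=0$. With $r=\sqrt{1+x^2+y^2}$, put
$$W=-\eta yr+\delta\gamma(x),\qquad M_0=\operatorname{diag}\{-\delta,0\}.$$
The Hessian of $yr$ is bounded, and we fix $\eta>0$ so that the Hessian of $\eta yr$ has norm at most $\varepsilon/2$. We have
$$W_{xx}=-\frac{\eta y(1+y^2)}{r^3}+\delta\gamma'',\qquad W_{xy}=-\frac{\eta x(1+x^2)}{r^3},$$
and $\det(N+H_W)=W_{xx}(1+W_{yy})-W_{xy}^2$.

On the compact set $\{1\le|x|\le2,\ 0\le y\le1\}$ this determinant is negative for $\delta=0$, and hence for small $\delta>0$. On the rest of $\overline{\mathbb H}$ we have $W_{xx}\le-\delta$ for small $\delta$, because $y(1+y^2)/r^3$ has a positive lower bound for $|x|\le2$, $y\ge1$. There both $H_W$ and $M_0$ belong to
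$$\{M\mid\|M\|\le3\varepsilon/4,\ M_{11}\le-\delta\},$$
a compact convex subset of $\mathcal U$.

Finally, $G(x,0)=(\delta\gamma'(x),-\eta\sqrt{1+x^2})$. At $z_\pm=(\pm3,0)$ these values agree, and $\partial_xG(z_\pm)=(-\delta,\mp3\eta/\sqrt{10})$. Again (a)–(c) hold.

*Repetition at all scales.* By (a), $G$ has a local inverse near $z_-$. By (c), this inverse maps the image of a short piece of $\partial\mathbb H$ around $z_+$ to a curve crossing $\partial\mathbb H$ transversally. So there are $z_0\in\partial\mathbb H$ and $z_1\in\mathbb H$ with $G(z_0)=G(z_1)$. We take $z_0$ so close to $z_+$ that $[M_0,H_W(z_0)]\subset\mathcal U$.

Translate $z_0$ to the origin and subtract an affine function from $W$, so that $W(0)=0$ and $\nabla W(0)=0$. Then $G$ vanishes at $z^*:=z_1-z_0\in\mathbb H$. On $\overline{\mathbb H}$, the function $u(z)=W(z)-\frac12\langle M_0z,z\rangle$ satisfies $u=O(\|z\|^2)$ and $\nabla u=O(\|z\|)$.

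Choose $\chi\in C_c^\infty((-1,1))$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$. Put $\chi_R(z)=\chi(R^{-1}\log\|z\|)$. Uniformly on $\mathbb H$,
$$M_0+H_{\chi_Ru}=M_0+\chi_R(H_W-M_0)+O(1/R).$$
Where $|\log\|z\||<R/2$, the left-hand side equals $H_W$. Elsewhere, for large $R$, the segment $[M_0,H_W(z)]$ lies in a fixed compact subset of $\mathcal U$, by (b) and the choice of $z_0$. So for large $R$ we have $M_0+H_{\chi_Ru}\in\mathcal U$ on $\mathbb H$, and also $\chi_R=1$ near $z^*$. Put $\lambda=e^{2R}$ and
$$w(z):=\tfrac12\langle M_0z,z\rangle+\sum_{j\in\mathbb Z}\lambda^{2j}(\chi_Ru)(\lambda^{-j}z).$$
The summands have disjoint, locally finite supports in $\mathbb H$, so $w$ is smooth and $H_w\in\mathcal U$. Moreover $w=W$ near $z^*$, and $\nabla w(\lambda z)=\lambda\nabla w(z)$. Hence $N+\nabla w$ vanishes at every $\lambda^jz^*$. $\square$

**Proof of Theorem 1.5.** Let $\tau^*<\sigma<\infty$.

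*The case $D=\mathbb R^n$.* There is an $A$-symmetric plane $V$ on which $Q_\sigma$ is positive definite. Take $H$ from Lemma 2.3 and put $N=H+A$. Choose a linear map $\Lambda:\mathbb R^n\to\mathbb R^2$ which is bijective on each of the planes $V=\ker N$ and $\ker N^T$; a generic map has this property. With $v$ from Theorem 1.8, put
$$f(x)=\tfrac12\langle Hx,x\rangle+\varepsilon v(\Lambda x).$$
For small $\varepsilon>0$, $f$ is strongly convex and $\sigma_f<\sigma$. We have $T(x)=Nx+\varepsilon\Lambda^T\nabla v(\Lambda x)$.

Suppose that $Nh+\varepsilon\Lambda^TH_v\Lambda h=0$. Taking scalar products with the vectors of $\ker N^T$ gives $H_v\Lambda h=0$, so $\Lambda h=0$. Then $h\in\ker N=V$, and so $h=0$. Thus $T$ is a local diffeomorphism. It takes the same value at all the points $x_j\in V$ with $\Lambda x_j=(0,\sinh2\pi j)$.

*The case $D\ne\mathbb R^n$.* There is a tangent unit vector $u$ with $Q_\sigma(u)>0$. Move the corresponding boundary point to the origin, which changes $T$ only by a constant. Choose orthonormal coordinates in which $e_1=u$ and $e_2$ is the inner normal.

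Every ray from the origin into $\{x_2>0\}$ meets $D$, since otherwise separation would give a second supporting hyperplane at the origin. By convexity, all nonzero points of the ray sufficiently near the origin belong to $D$.

Apply Lemma 2.3 with $V=\mathbb Re_1$ and $V'=\operatorname{span}\{e_3,\dots,e_n\}$. Split $M=H+A$ into blocks according to $\mathbb R^2\times\mathbb R^{n-2}$. Then $M_{22}$ is invertible, and
$$N:=M_{11}-M_{12}M_{22}^{-1}M_{21}$$
has rank one and zero first column. (For $n=2$, take $N=M$.) Let $w,z^*,\lambda$ be given by Lemma 2.4, and put
$$f(x)=\tfrac12\langle Hx,x\rangle+w(x_1,x_2).$$
For small $\varepsilon$, $f$ is strongly convex and $\sigma_f<\sigma$. Also
$$\det dT=\det M_{22}\cdot\det(N+H_w)\ne0.$$
Finally, the points $\lambda^j(z^*,-M_{22}^{-1}M_{21}z^*)$ belong to $D$ for all sufficiently negative $j$, and $T$ vanishes at each of them.

In both cases we obtain $\tau\le\tau^*$. This completes the proofs of Theorems 1.3, 1.4 and 1.5. $\square$

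## 3. Global injectivity for particular perturbations

We first return to the linear transformations considered in [15].

**Proposition 3.1.** *Let $B$ be a skew-symmetric isometry of $\mathbb R^{2m}$, and let $A=pI+qB$ with $p<0$ and $q\ne0$. Then*
$$\tau(A,D)=\frac{p^2+q^2}{|p|}$$
*for every nonempty convex open $D\subseteq\mathbb R^{2m}$, except that $\tau(A,\mathbb R^2)=\infty$. If $\sigma_f<(p^2+q^2)/|p|$, then $\nabla f+A$ is injective. If equality holds, it is injective provided that it is a local diffeomorphism.*

**Proof.** The function $\rho_A$ is constant and equal to $\sigma_0:=(p^2+q^2)/|p|$. An $A$-symmetric plane exists if and only if $m\ge2$. So the first assertion follows from Theorems 1.3 and 1.4. The form $Q_\sigma$ is negative definite for $\sigma<\sigma_0$ and zero for $\sigma=\sigma_0$. Remark 1.1 and Proposition 2.1 give the rest. $\square$

**Example 3.2.** Let $0<|\theta|<\pi/2$ and
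$$\hat T=\nabla f+(\cos\theta-1)I+(\sin\theta)B.$$
Theorem 3.2 of [15] gives the injectivity of such a local diffeomorphism under a bound on $\sigma_f$ which is at most $\sin^2(\theta/2)$. Here $p^2+q^2=2|p|$, so the condition $\sigma_f\le2$ suffices for every $\theta$. Unless $D=\mathbb R^2$, any larger bound admits local diffeomorphisms $\hat T$ with an infinite fibre.

**Example 3.3.** Let $A$ be symmetric and invertible, with at least two negative eigenvalues $-a_1,-a_2,\dots$, where $0<a_1\le a_2\le\cdots$. The threshold is $a_1$ on every ball, however large, and $a_2$ on $\mathbb R^n$.

**Example 3.4.** On $\mathbb R^4$ let $A^{-1}=\operatorname{diag}\{-I+kJ,\ I+lJ\}$ with $k,l>0$. The threshold on a ball is $1$. The eigenvalues of $S+i\mu K$ are $-1\pm\mu k$ and $1\pm\mu l$. The second smallest is largest for $|\mu|=2/(k+l)$, so $\kappa_A=(k-l)/(k+l)$. Consequently
$$\tau(A,\mathbb R^4)=\frac{l+k}{l-k}\quad\text{if }k<l,\qquad\tau(A,\mathbb R^4)=\infty\quad\text{if }k\ge l.$$
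Each diagonal block of $A$ has infinite threshold on $\mathbb R^2$. Their direct sum keeps this property exactly when $k\ge l$.
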